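# Worst-Case Networks of N Current-Limited dCVOC Converters Need an Integral Gain of Order 1/√N for Global Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to a constant factor, the largest network-independent normalized gain with which dispatchable current source virtual oscillator control (dCVOC) is globally stable. We consider $N$ identical current-limited converters with constant references, on a quasi-static network with a positive damping margin. Every such system is globally stable if its normalized integral gain satisfies $\kappa<1/(1+\sqrt N)$. Our main result shows that this order cannot be improved: for every $0<\kappa\le1$, we construct a lossless network of $O(\kappa^{-2})$ converters that has a periodic orbit. With inductors and capacitors, and without power rotation, the construction works at any fixed setpoint with positive active power. With inductors alone, it works at a suitable, mostly reactive setpoint. The steady-state currents remain locally asymptotically stable for $\kappa<1$ at every network size, so local analysis does not reveal the limit.

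## I. Introduction

Renewable power plants connect many grid-following converters to a common network. A controller for such a plant would ideally be tuned once and remain stable as units are added. Zhuang et al. [1] proposed dCVOC as the grid-following dual of dispatchable virtual oscillator control (dVOC) [2]. For one converter, they state global asymptotic stability, also under current saturation. Their hypotheses are a damping condition and an unspecified upper bound on the gain ratio $\epsilon=k_{\rm plli}/k_p^2$. They leave multi-converter systems to future work.

For dVOC, the step from one converter to many follows from large-signal passivity, and the resulting condition does not involve the number of converters [3]. Decentralized certificates are surveyed in [4], and small-signal plug-and-play certificates are developed in [5]. Recent large-signal results include small-gain estimates of stability regions [6] and energy functions for current-limited grid-forming networks [7]. Duality suggests that dCVOC should scale as well as dVOC does.

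However, it does not. Let $\alpha$ be the damping margin and $\kappa=\epsilon\, i_{\max}/\alpha$. We prove that the largest bound on $\kappa$ that guarantees global stability on all networks of $N$ current-limited converters is $\Theta(N^{-1/2})$; see Table I. Loss of stability with network size is known for linear consensus [8], where eigenvalues cross the imaginary axis. Here the steady state remains locally stable and coexists with a periodic orbit.

**Table I. Gain ranges for identical current-limited converters with $\alpha>0$**

| Range | Networks | Conclusion |
|---|---|---|
| $\kappa<1$ | all, of any size | steady-state currents locally asymptotically stable |
| $\kappa<1/(1+\sqrt N)$ | all, of size $N$ | globally stable |
| $C/\sqrt N\le\kappa\le1$ | some lossless network of size $N$ | a periodic orbit exists |

The construction exploits the current-dependent weight in the dCVOC integrator, and it uses the current limiter to move power between harmonics. The latter idea is Page's, for ideal rectifiers [9], [10]. The associated time-shift inequality also underlies Zames–Falb multipliers [11], and periodic counterexamples derived from the failure of such multipliers appear in [12]. There the linear plant is given and the nonlinearity is constructed. Here the nonlinear device is given, and we construct a network of optimal order of size.

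## II. The Multi-Converter Model of dCVOC

### A. The Converters and the Network

We use the model of [1, Eqs. (6), (7)], with the line impedance replaced by an impedance matrix $Z$. In the grid frame, converter $m$ has complex current $i_m$, terminal voltage $u_m$ and integrator state $\omega_m$:

$$
\begin{gathered}
\frac{di_m}{dt}=k_p(e_m+j\omega_m i_m),\qquad
\frac{d\omega_m}{dt}=\frac{k_{\rm plli}}{k_p}\,\frac{\Im(\bar i_m e_m)}{|i_m|},\\
e_m=e^{j(\pi/2-\varphi)}u_m-(p^{\rm ref}_\varphi+jq^{\rm ref}_\varphi)\,i_m,\qquad u=u_g\mathbf 1+Zi .
\end{gathered}\tag{1}
$$

The gains are positive, and $p^{\rm ref}_\varphi+jq^{\rm ref}_\varphi=e^{j(\pi/2-\varphi)}(p_{\rm ref}+jq_{\rm ref})/i_{\rm ref}^2$ is constant. The limiter holds $|i_m|=i_{\max}$ for as long as (1) would increase the magnitude. It leaves the angle and integrator equations unchanged.

With $Z_\varphi=e^{j(\pi/2-\varphi)}Z$, we assume throughout that the damping margin is positive:

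$$
\alpha:=p^{\rm ref}_\varphi-\lambda_{\max}\big(\tfrac12(Z_\varphi+Z_\varphi^*)\big)>0 .
$$

For $N=1$ and $\varphi=\pi/2$, this is the condition $p_{\rm ref}>i_{\rm ref}^2R_g$ of [1].

### B. The Normalized Dynamics and Their Equilibria

Set $w=i/i_{\max}$ and $x=\omega/\alpha$, and multiply time by $k_p\alpha$. With products of vectors taken entrywise, the system becomes

$$
\dot w=Aw+g\mathbf 1+jxw-\lambda w,\qquad
\dot x_m=\kappa\big(\nu_m-|w_m|x_m\big),\tag{2}
$$

where

$$
\nu_m=\frac{\Im(\bar w_m\dot w_m)}{|w_m|},\qquad \kappa=\frac{k_{\rm plli}\,i_{\max}}{k_p^2\,\alpha},\qquad g=\frac{e^{j(\pi/2-\varphi)}u_g}{\alpha\, i_{\max}} .
$$

The matrix $A=(Z_\varphi-(p^{\rm ref}_\varphi+jq^{\rm ref}_\varphi)I)/\alpha$ satisfies $A+A^*\preceq-2I$. The limiter is described by $|w_m|\le1$, $\lambda_m\ge0$ and $\lambda_m(1-|w_m|)=0$.

Solutions are locally Lipschitz and satisfy (2) almost everywhere. At $w_m=0$, the direction $w_m/|w_m|$ may be any number of modulus at most one. Our stability results cover all such solutions, and our periodic orbits avoid $w_m=0$.

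At an equilibrium we have $xw=0$ and $Aw+g\mathbf 1=\lambda w$. The latter is a strongly monotone variational inequality on a product of discs, so it has exactly one solution $w_s$. We call (2) *globally stable* if $(w_s,0)$ is Lyapunov stable and every solution converges to an equilibrium. If no entry of $w_s$ vanishes, this is global asymptotic stability.

## III. The Gain Limit of dCVOC

### A. Global and Local Stability

**Proposition III.1 (Global stability).** *If $\kappa(1+\sqrt N)<1$, then (2) is globally stable.*

**Proposition III.2 (Local stability).** *Let $\kappa<1$ and let $N$ be arbitrary. For solutions starting sufficiently near $(w_s,0)$, the pair $(w,xw_s)$ stays near $(w_s,0)$ and converges to it. If no entry of $w_s$ vanishes, the equilibrium is therefore locally asymptotically stable.*

Both are proved in Appendix A. As an illustration, take the tuning $\epsilon=0.05$, $p_{\rm ref}=i_{\rm ref}=1$ of [1], with $\varphi=\pi/2$ and an assumed limit $i_{\max}=1.2$. Proposition III.1 then covers every lossless network of up to 245 converters.

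### B. The Loss of Global Stability in Large Networks

**Theorem III.3 (Oscillating networks).** *Let $\varphi=\pi/2$, and fix $k_p,i_{\max},u_g,\kappa>0$. In each of the following settings there is a system with normalized gain $\kappa$ that has a nonconstant periodic solution.*

*(a) The references are arbitrary with $p_\varphi^{\rm ref}>0$, and the network consists of inductors and capacitors.*

*(b) The reference $q^{\rm ref}_\varphi>0$ is arbitrary, $p^{\rm ref}_\varphi>0$ is a suitable small number, and the network consists of uncoupled inductors.*

*For $\kappa\le1$, at most $C/\kappa^2$ converters are needed. In (a), $C$ depends only on $u_g/(p^{\rm ref}_\varphi i_{\max})$. In (b), it is absolute.*

By (a), no choice of positive gains makes this converter globally stable on all lossless networks. Hence no device-level test can certify that property, whatever storage function or multiplier it uses.

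Let $\kappa^*(N)$ be the supremum of all $\bar\kappa$ such that every system of $N$ converters with $\alpha>0$ and $\kappa<\bar\kappa$ is globally stable.

**Corollary III.4 (Sharp order).** *There is an absolute constant $C$ such that, for all $N$,*

$$
\frac1{1+\sqrt N}\ \le\ \kappa^*(N)\ \le\ \min\Big\{2,\frac{C}{\sqrt N}\Big\}.
$$

*The same bounds hold if only purely inductive networks are admitted, with the references still arbitrary.*

*Proof.* The lower bound is Proposition III.1. A counterexample can be enlarged by connecting further converters to the grid through their own inductors. Theorem III.3(b) thus gives the bound $C/\sqrt N$ for large $N$, and it remains to prove $\kappa^*(1)\le2$.

On an inductive line, $A=-1+jb$, and any value $|w_s|\in(0,1)$ can be obtained by choosing $u_g$. With $K=\kappa|w_s|$, the characteristic polynomial is

$$s^3+2s^2+(1+b^2+K)s+K(1+b^2).$$

It has a root in the open right half-plane if $K(b^2-1)>2(1+b^2)$. For $\kappa>2$, this holds when $|w_s|$ is near one and $b$ is large. ∎

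## IV. The Construction of Oscillating Networks

### A. From Waveforms to a Network

We seek solutions that are $2\pi$-periodic in $\psi=\Omega t$, with $\Omega$ large. A prime denotes $d/d\psi$. We write $\langle W\rangle$ for the mean of $W$, $\hat W(k)$ for its Fourier coefficients, and $\delta W=W(\cdot+\tau)-W$.

For a nonvanishing current $W$, put $\nu[W]=\Im(\bar WW')/|W|$. As $\Omega\to\infty$, the ripple of the integrator tends to the function $\chi=\chi[W]$ defined by

$$
\chi'=\kappa\Big(\nu[W]-\frac{\langle\nu[W]\rangle}{\langle|W|\rangle}\,|W|\Big),\qquad\langle\chi\rangle=0 .\tag{3}
$$

Define the incremental supply and the incremental damping at lag $\tau$ by

$$
\Gamma_W(\tau)=\big\langle\delta\chi\;\Im(\bar W\,\delta W)\big\rangle,\qquad\Delta_W(\tau)=\langle|\delta W|^2\rangle .
$$

The next result says that an excess of supply over damping at every lag is enough to produce an oscillation.

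**Proposition IV.1 (Realization).** *Let $W_n$ be finitely many trigonometric polynomials with $0<|W_n|<1$ and $|\chi[W_n]|\le\chi_{\max}$. Let $\mathcal K_n$ consist of $0$ and all $\pm k$ with $\hat W_n(k)\neq0$, and let $\mathcal K=\bigcup_n\mathcal K_n$. Suppose that positive integers $N_n$ and $M$ satisfy:*

*(H1) The elements of $\mathcal K_n$ are distinct modulo $N_n$, those of $\mathcal K$ are distinct modulo $M$, $1\in\mathcal K$, and $\sum_nN_n\le3M$.*

*(H2) $\sum_nN_n\big(\Gamma_{W_n}(\tau)-3\Delta_{W_n}(\tau)\big)\ge0$ for $0\le\tau\le\pi$.*

*Call $(X,g)$ oscillating if $X$ is real symmetric, $g>0$, and (2) with $A=-I+jX$ has a nonconstant periodic solution. Then:*

*(a) For every $g>0$ there is an oscillating pair $(X,g)$ of size $N\le C(g,\chi_{\max})M$.*

*(b) For some $N\le C(\chi_{\max})M$ there is a sequence of oscillating pairs along which $g\to\infty$ and $X/g$ tends to a positive multiple of $\mathbf 1\mathbf 1^\top$.*

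The proof is in Appendix B.

### B. Waveforms with Excess Supply

**Proposition IV.2 (Waveforms).** *For $0<\kappa\le1$, the hypotheses of Proposition IV.1 can be met with $M\le C/\kappa^2$, where $C$ and $\chi_{\max}$ are absolute constants.*

The proof is in Appendix C. The following informal calculation explains the exponent. By (2), the integrator forgets its state at a rate proportional to the current. A small, rapidly rotating current therefore charges it cheaply, and a short burst of large current releases the charge.

Take a burst of width $1/T$ and add a carrier of amplitude $1/T$ and speed $L/\kappa$. At small lags, the supply is of order $LT\tau^2$ and the damping is of order $(T+L^2/\kappa^2)\tau^2$. The supply dominates if $L$ is a large constant and $T\ge L^2/\kappa^2$. Such a burst has about $T$ harmonics, and the realization uses about $T$ converters. A geometric family of wider bursts covers the larger lags at constant-factor cost.

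### C. Proof of Theorem III.3

Combine Propositions IV.1 and IV.2. For $\kappa>1$, use the waveforms for $\kappa=1$; they still satisfy (H2), because $\chi$ is proportional to $\kappa$. An oscillating pair corresponds to

$$
\alpha=p_\varphi^{\rm ref}=\frac{u_g}{g\,i_{\max}},\qquad Z=jX_g,\qquad X_g=q^{\rm ref}_\varphi I+\alpha X .
$$

For (a), choose $c>0$ with $X_g-cI$ invertible, and place a reactance $c$ in series with each converter. Read $(X_g-cI)^{-1}$ as a nodal susceptance matrix. Its negated off-diagonal entries specify branches between buses, and its row sums specify branches to the grid. Positive values are inductors and negative values are capacitors.

For (b), $X_g$ tends to $q^{\rm ref}_\varphi I+c\mathbf 1\mathbf 1^\top$ for some $c>0$. The inverse of this limit has strictly negative off-diagonal entries and strictly positive row sums. The same therefore holds for $X_g^{-1}$ far enough along the sequence, so all branches are inductors. ∎

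## V. Conclusion

For identical current-limited dCVOC converters with constant references, on quasi-static networks with a positive damping margin, we have shown the following.

1. Local stability of the steady-state currents holds under the size-independent condition $\kappa<1$.
2. Global stability holds for $\kappa<1/(1+\sqrt N)$. As a condition on $\kappa$ and $N$ alone, this is optimal up to a constant, even for purely inductive networks.
3. Without power rotation, no fixed positive gains give global stability on all lossless networks.

The constructed networks are finely tuned, the constants are not optimized, and the periodic orbits are not shown to attract. The results do not exclude size-independent conditions that use further network data or restrict the setpoint, for example to unity power factor on inductive networks.

## Appendix A. Proof of Propositions III.1 and III.2

Here $\|\cdot\|$ is the Euclidean norm, and $C$ may depend on the system.

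**Common estimates.** The term $\lambda w$ lies in the normal cone of the product of discs, so it is monotone. Multiplication by $jx$ is skew-Hermitian. Comparing a solution with its time shift, as is standard for monotone evolutions [13], gives

$$
\tfrac d{dt}\|\delta w\|\le-\|\delta w\|+\|w\,\delta x\| .\tag{4}
$$

Comparison with $w_s$ gives

$$
\tfrac d{dt}\|w-w_s\|\le-\|w-w_s\|+\min\{\|xw\|,\|xw_s\|\},\qquad\|\dot x\|\le C\|w-w_s\| .\tag{5}
$$

For the second bound, let $n_m$ be the direction of $w_m$. Then $\dot x_m=\kappa\Im(\bar n_m(Aw+g\mathbf 1)_m)$. Now use $Aw+g\mathbf 1=A(w-w_s)+\lambda_sw_s$ and $\Im(\bar n_mw_{s,m})=\Im(\bar n_m(w_{s,m}-w_m))$.

By (5), a solution starting near $(w_s,0)$ stays near it on $[0,1]$. Let $f=Aw+g\mathbf 1+jxw$, with equilibrium value $f_s$. Since $\lambda w$ is orthogonal to $\dot w$ almost everywhere, $\|\dot w\|^2=\Re(f^*\dot w)$. Therefore

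$$
\int_0^1\|\dot w\|^2\le\|f_s\|\,\|w(1)-w(0)\|+\sup_{[0,1]}\|f\|\,\sup_{[0,1]}\|f-f_s\| .
$$

Hence, for initial states sufficiently near $(w_s,0)$, there is $t_0\in[0,1]$ at which

$$
\beta:=\|\dot w(t_0)\|+\|x(t_0)\|_1+\|w(t_0)-w_s\|
$$

is as small as we wish.

**Proof of Proposition III.1.** Let $t_0$ be any point of differentiability, and take all integrals over $[t_0,t_1]$. Integrate (4), divide by the shift, and let the shift tend to zero:

$$
\int\|\dot w\|\le\|\dot w(t_0)\|+\int\|\dot x\| .
$$

By (2), $\frac d{dt}|x_m|\le\kappa|\dot w_m|-\kappa|w_mx_m|$. Summing over $m$ yields

$$
\kappa\int\|xw\|_1\le\|x(t_0)\|_1+\kappa\sqrt N\int\|\dot w\| .
$$

Since $\|\dot x\|\le\kappa\|\dot w\|+\kappa\|xw\|_1$, we obtain

$$
\big(1-\kappa(1+\sqrt N)\big)\int\|\dot w\|\le\|\dot w(t_0)\|+\|x(t_0)\|_1 .
$$

Thus $\dot w$, $\dot x$ and $xw$ have $L^1$ norms at most $C\beta$ on $[t_0,\infty)$. This proves Lyapunov stability and convergence of every solution. Moreover $xw\to0$, so $w\to w_s$ by (5). ∎

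**Proof of Proposition III.2.** Suppose that $\|w-w_s\|\le\eta$ on $[t_0,t_1]$, with $\eta$ small, and put $\mathcal E=\int\|\dot w\|^2$. From (4),

$$\mathcal E\le\beta^2+\int\|w\dot x\|^2 .$$

If $w_{s,m}\ne0$, squaring the integrator equation gives

$$
\frac{\dot x_m^2}{|w_m|}+\kappa\frac d{dt}x_m^2+\kappa^2|w_m|x_m^2=\frac{\kappa^2\nu_m^2}{|w_m|}.
$$

It follows that

$$
\int\dot x_m^2\le(\kappa^2+C\eta)\int|\dot w_m|^2+C\beta^2,\qquad\sup x_m^2+\int x_m^2\le C(\mathcal E+\beta^2).
$$

By (5), the last bound also holds with $\|w-w_s\|$ in place of $x_m$. If $w_{s,m}=0$, then $|w_m\dot x_m|\le C\eta\|w-w_s\|$. Altogether,

$$\mathcal E\le(\kappa^2+C\eta)\mathcal E+C\beta^2 .$$

Fix $\eta$ with $\kappa^2+C\eta<1$. Then $\|w-w_s\|+\|xw_s\|\le C\beta$, so for small $\beta$ the supposition holds for all $t_1$. Both quantities are square integrable and Lipschitz, and hence tend to zero. ∎

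## Appendix B. Proof of Proposition IV.1

We choose target currents, make each of their harmonics a network resonance, and correct them to an exact solution. Write $\mathcal K'=\mathcal K\setminus\{0\}$. A *ring* of size $n$ carrying $W$ consists of the currents $W(\psi+2\pi l/n)$, $0\le l<n$.

### Step 1: Target currents

There are four groups of converters.

*Pumps.* For each $n$, take four rings of size $N_n$, carrying $W_n$, $\bar W_n$, $jW_n$ and $j\bar W_n$. Summing over these at most $12M$ currents $w_m$, define

$$
\ell_k=\sum_m|\hat w_m(k)|^2,\qquad P_k=\sum_m\Re\Big(\overline{\hat w_m(k)}\;j\,\widehat{\chi[w_m]w_m}(k)\Big).
$$

Both vanish outside $\mathcal K$, and both are even in $k$ because $\chi[\bar W]=-\chi[W]$. Also $\ell_k>0$ on $\mathcal K'$. The identity $\Re(\overline{\delta W}\,\delta(j\chi W))=\delta\chi\,\Im(\bar W\delta W)$ and Parseval's formula turn (H2) into

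$$
\sum_k(P_k-3\ell_k)(1-\cos k\tau)\ge0\quad\text{for all }\tau.\tag{6}
$$

The functions $(j\chi[w_m]-2)w_m$ are bounded by $\chi_{\max}+2$. Cauchy–Schwarz and Parseval therefore give

$$
(P_k-2\ell_k)^2\le CM\ell_k,\qquad\sum_k|P_k-2\ell_k|\le CM .\tag{7}
$$

*Rectifiers.* Let $\Lambda=C_1M$, where $C_1=C_1(g,\chi_{\max})$ is large, and define

$$
y_k=\frac{P_k-2\ell_k}{2\Lambda},\qquad Y_d(\psi)=d-\sum_{k\in\mathcal K'}y_k(1-\cos k\psi).
$$

By (7), $2My_k^2\le\ell_k/2$ and $Y_d\ge d-1/4$. By (6) and $\ell_1>0$, the function $Y_d$ attains its maximum $d$ only at $\psi=0$.

For $s=0,1$, take a ring of size $M$ carrying $j^sY_{d_s}$, with $d_s$ near $1$. Call its unshifted member $m_s$. Replace every other member by three converters that carry $\frac23$, $\frac23$ and $-\frac13$ times its current. These weights have sum one and sum of squares one.

*Absorbers.* For each $k\in\mathcal K'$, take $n_k=\lceil\ell_k\rceil$ pairs of currents $\pm a_ke^{jk\psi}$.

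*Feeders.* Take $n_0$ constant currents $a_0$.

In the last three groups $\chi=0$. Collect the real parameters in $z=(d_0,d_1,(a_k)_{k\in\mathcal K})$, and write the vector of all target currents as $w^z=\sum_{k\in\mathcal K}c_ke^{jk\psi}$.

### Step 2: Power balance

Let $G^\infty=(j\chi[w^z]-1-\lambda)w^z+g\mathbf 1$. Here $\lambda_{m_0}$ and $\lambda_{m_1}$ are point masses at $\psi=0$ with mean $\Lambda$, and the other $\lambda_m$ vanish. The residuals $R_k^\infty=\Re(c_k^*\hat G^\infty(k))$ are

$$
\begin{aligned}
R^\infty_k&=P_k-\ell_k-2My_k^2-\Lambda(d_0+d_1)y_k-2n_ka_k^2\qquad(k\in\mathcal K'),\\
R^\infty_0&=b(d_0,d_1)+n_0(ga_0-a_0^2).
\end{aligned}
$$

Here $b$ is a polynomial with $b(1,1)=-2\Lambda\langle Y_1\rangle+O(M)$, and the implied constant is independent of $C_1$. Hence $-3\Lambda\le b(1,1)\le-\Lambda$ for large $C_1$.

Set $d_0=d_1=1$. For $k\in\mathcal K'$, the equation $R_k^\infty=0$ reads $2n_ka_k^2=\ell_k-2My_k^2$. It has a solution $a_k\in(0,1/\sqrt2\,]$.

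Put $a=\min\{g,1\}/4$ and $n_0=\lceil|b(1,1)|/(ga-a^2)\rceil$. Then $R_0^\infty=0$ has a solution $a_0\in(0,a]$.

We have found a zero $z_*$ of

$$R^\infty(z)=\big(d_0-1,\ d_1-1,\ (R_k^\infty)_{k\in\mathcal K}\big).$$

The Jacobian $\mathsf J$ at $z_*$ is triangular with nonzero diagonal. Since $|\mathcal K|\le M$ and $\sum_k\ell_k\le12M$, the number of converters is $N\le C(g,\chi_{\max})M$.

### Step 3: Resonances

For $k\in\mathcal K'$, let $c_k^\circ$ be the part of $c_k$ on the pumps and rectifiers. By (H1), these vectors are orthogonal, ring by ring, to each other and to $\mathbf 1$, $\Re c_0$ and $\Im c_0$. The threefold splitting preserves these inner products.

Moreover $(c_k^\circ)^\top c_{k'}^\circ=0$ for all $k,k'\in\mathcal K'$, because the rings come in pairs whose nonzero harmonics differ by a factor $j$. Thus all the real vectors $\Re c_k^\circ$, $\Im c_k^\circ$ are nonzero and mutually orthogonal.

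Let $E_k\subset\mathbb R^N$ be spanned by $\Re c_k^\circ$, $\Im c_k^\circ$ and the sign vector of the absorbers of harmonic $k$. Let $E_0$ be the orthogonal complement of these spaces. The decomposition is independent of $z$, and $\mathbf 1\in E_0$.

For every $k\in\mathcal K$, the vectors $\Re c_k$ and $\Im c_k$ lie in $E_k$ and are linearly independent. For $k=0$, independence is seen at the entries $m_0$ and $m_1$. Let $\Pi_k$ be the orthogonal projector onto $E_k$, and put

$$D=\sum_kk\Pi_k,\qquad J=\mathbf 1\mathbf 1^\top/N .$$

Fix a number $\gamma$ that is either $0$ or a positive non-integer. On periodic functions, define

$$
\mathcal Lv=v'-jDv-j\gamma J(v-\langle v\rangle),\qquad\mathcal PF=\sum_{k\in\mathcal K}\Pi_k\hat F(k)e^{jk\psi}.
$$

Then $\mathcal Lw^z=0$. Diagonalizing $D$ and $J$ together reduces

$$\mathcal Lv=F-\mathcal PF,\qquad\mathcal Pv=0$$

to scalar first-order equations. They have a unique periodic solution $v=\mathcal GF$, and $\|\mathcal GF\|_\infty\le C\|F\|_{L^1}$. From here on, constants may depend on everything except $\Omega$.

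Given an integrable vector function $G$, let $U_k=[\Re c_k\ \ \Im c_k]$. Let $V_k$ be formed in the same way from $j\Pi_k\hat G(k)$, and put $U_k^+=(U_k^\top U_k)^{-1}U_k^\top$. Define

$$
H=\sum_{k\in\mathcal K}\Big(V_kU_k^++(V_kU_k^+)^\top-\tfrac12(U_k^+)^\top(U_k^\top V_k+V_k^\top U_k)U_k^+\Big).\tag{8}
$$

This matrix is real symmetric, commutes with each $\Pi_k$, and depends continuously on $z$ and the coefficients $\hat G(k)$. The condition $\Re(c_k^*\hat G(k))=0$ says that $U_k^\top V_k$ is symmetric, and then $HU_k=V_k$. Thus

$$
\Re(c_k^*\hat G(k))=0\quad\Longrightarrow\quad jHc_k+\Pi_k\hat G(k)=0 .\tag{9}
$$

### Step 4: A fixed point

We use the Kakutani–Fan–Glicksberg theorem [14]. It states that a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if its graph is closed and its values are nonempty and convex.

Let $K=4\sqrt N\|D\|+2$. The unknowns are the following.

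- The parameter $z$ lies in a closed ball around $z_*$ on which $\|z-z_*-\mathsf J^{-1}R^\infty(z)\|\le\frac12\|z-z_*\|$.
- The correction $v$ is periodic and $(4K+1)$-Lipschitz, with $\|v\|_\infty\le\eta$ and $\mathcal Pv=0$. We use the uniform topology.
- The functions $\lambda_{m_0},\lambda_{m_1}$ lie in $\mathcal M=\{\lambda:0\le\lambda\le K\Omega,\ \langle\lambda\rangle=\Lambda\}$, with the weak $L^2$ topology. All other $\lambda_m$ are zero.

These sets are compact and convex. Put $w=w^z+v$. Take the ball and $\eta$ so small that all $|w_m|$ are bounded away from zero, $\frac12\le|w_{m_s}|\le2$, and $|w_m|<1$ for $m\ne m_0,m_1$.

Let $x_m$ be the unique periodic solution of

$$x_m'=\kappa\big(\nu[w_m]-|w_m|x_m/\Omega\big),\tag{10}$$

and let $\tilde x=x-\langle x\rangle$. Uniform convergence of $w$ with bounded Lipschitz constants implies weak convergence of $\nu[w_m]$. Hence $x$ depends continuously on $(z,v)$.

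Also $|x_m|/\Omega\le\sup|\nu[w_m]|/\inf|w_m|$, so $x'$ and $\tilde x$ are bounded independently of $\Omega$. Averaging (10) now gives

$$
\frac{x_m}\Omega=\frac{\langle\nu[w_m]\rangle}{\langle|w_m|\rangle}+O(1/\Omega),\qquad\tilde x_m=\chi[w_m]+O(1/\Omega).\tag{11}
$$

Set $G=(j\tilde x-1-\lambda)w+g\mathbf 1$, define $H$ by (8), and put

$$
F=jHw+G,\qquad R=\Big(\max|w_{m_0}|-1,\ \max|w_{m_1}|-1,\ \big(\Re(c_k^*\hat G(k))\big)_{k\in\mathcal K}\Big).
$$

The map has three components:

- $z$ goes to the projection of $z-\mathsf J^{-1}R$ onto the ball;
- $v$ goes to $\Omega^{-1}\mathcal GF$;
- $\lambda_{m_s}$ goes to the set of maximizers of $\langle\lambda|w_{m_s}|\rangle$ over $\mathcal M$.

The $L^1$ norm of $G$ is bounded independently of $\Omega$. The same then holds for $H$, $\mathcal PF$ and $\|F\|_{L^1}$. The new $v$ therefore has size $O(1/\Omega)$ and Lipschitz constant at most $4K+O(1/\Omega)$, so we have a self-map for large $\Omega$.

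The first two components are continuous, since they involve $\lambda w$ only through Fourier coefficients and the compact operator $\mathcal G$. The third has a closed graph and nonempty convex values. A fixed point therefore exists for each large $\Omega$.

### Step 5: The fixed point solves (2)

By the bathtub principle [15, Thm. 1.14], there is a level $\rho_s$ such that, almost everywhere,

$$\lambda_{m_s}=K\Omega\ \text{ on }\{|w_{m_s}|>\rho_s\},\qquad\lambda_{m_s}=0\ \text{ on }\{|w_{m_s}|<\rho_s\}.$$

The first set has measure $O(1/\Omega)$, and $w$ is uniformly Lipschitz. Hence $\rho_s\ge\max|w_{m_s}|-O(1/\Omega)$. Since $v\to0$ and $Y_d$ has a unique maximum, the support of $\lambda_{m_s}$ shrinks to $\psi=0$ as $\Omega\to\infty$.

Together with (11), this shows that $R-R^\infty(z)\to0$ along the fixed points. For large $\Omega$, the point $z-\mathsf J^{-1}R$ is thus inside the ball, which forces $R=0$. It also follows that $z\to z_*$.

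By (9) and $\mathcal Pv=0$, we have $\mathcal PF=0$. Consequently $\Omega\mathcal Lw=F$.

On the open set $\{|w_{m_s}|>\rho_s\}$, this equation gives

$$|w_{m_s}|'\le2\sqrt N\|D\|+O(1/\Omega)-K/2<0 .$$

A periodic function cannot be strictly decreasing in a neighborhood of its maximum, so this set is empty. Thus $\lambda_{m_s}$ is supported where $|w_{m_s}|=\max|w_{m_s}|=1$, and the limiter conditions hold exactly.

Returning to $t=\psi/\Omega$, the pair $(w,x)$ solves (2) with $A=-I+jX$ and source $g'$, where

$$
X=\Omega(D+\gamma J)+H-\operatorname{diag}\langle x_m\rangle,\qquad g'=g-j\Omega\gamma\,\mathbf 1^\top c_0/N .
$$

The solution is nonconstant because $\Pi_1\hat w(1)=c_1\ne0$. Taking $\gamma=0$ proves (a).

For (b), take $g=1$. Summing $R_k^\infty(z_*)=0$ over $k$ gives

$$\Re(\mathbf 1^\top c_0)=\langle\|w^{z_*}\|^2\rangle+2\Lambda>0 .$$

So $\zeta=|\mathbf 1^\top c_0|/N$ is positive at $z_*$. Multiplying $w$ by a constant phase replaces $g'$ by $|g'|$. Let $\Omega\to\infty$ and then $\gamma\to\infty$. By (11), $|g'|\to\infty$ and $X/|g'|\to J/\zeta$. ∎

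## Appendix C. Proof of Proposition IV.2

In this appendix $c,C>0$ are absolute constants, and $0<\tau\le\pi$. The absolute constants $L\ge9$ and $T_0$ will be chosen large; $c$ and $C$ do not depend on them.

### Step 1: The waveforms

Let $T$ be the smallest power of $729$ with $T\ge\max\{T_0,L^2/\kappa^2\}$. Put $M=9T$ and $V=L/\kappa\le\sqrt T$. Choose an integer $\mu\in[VT,2VT]$ with $2\mu\equiv-1\pmod M$, and let $h=V/\mu\in[1/(2T),1/T]$.

For each power $n$ of $9$ with $T^{1/3}\le n\le T$, set

$$
N_n=9\sqrt{nT},\qquad B_n=\tfrac14S_n^6\,(1+jn\sin\psi),\qquad S_n=\frac{\sin(n\psi/2)}{n\sin(\psi/2)} .
$$

Then $B_n$ has degree at most $3n$, and $|B_n|\le\sqrt5/4$. On $[-\pi,\pi]$,

$$
|B_n|+|B_n'|/n\le C(1+n|\psi|)^{-5}.\tag{12}
$$

We use one further index, $n=1$. Set $N_1=M$ and $B_1=\beta(\psi)e^{j\psi/2}$ on $[-\pi,\pi]$. Here $\beta$ is a fixed smooth function with $0<\beta\le\frac12$ on $(-2,2)$ and $\beta=0$ elsewhere. Bound (12) also holds for $n=1$.

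For all indices, define

$$W_n=B_n+\eta_n+he^{-j\mu\psi},\qquad|\eta_n|,\,|\eta_n'|\le h/T .$$

For $n>1$, the term $\eta_n$ is a constant. For $n=1$, it is a constant plus the correction that truncates the Fourier series of $B_1$ at degree $3T$. Smoothness of $B_1$ gives the required bound for large $T_0$. A smooth curve has zero area, so the constants can be chosen to make every $W_n$ nonvanishing. Also $|W_n|<1$ for large $T_0$.

Each $N_n$ divides $M$, so $\pm\mu\equiv\pm(N_n-1)/2\pmod{N_n}$. All other harmonics of $W_n$ lie in $[-N_n/3,N_n/3]$. Moreover $\sum_nN_n\le\frac52M$ and $\Re\hat B_1(1)>0$. This proves (H1).

### Step 2: Reduction to the main term

Fix $n$, and omit it from the notation where convenient. Put

$$\rho=\frac{\Re(\bar We^{-j\mu\psi})}{|W|}\in[-1,1].$$

Then $\kappa\nu[W]=-L\rho+\vartheta$, where $|\vartheta|\le|B'|+1$. We also have $c/n\le\langle|W|\rangle\le C/n$. Equation (3) therefore splits as $\chi=L\chi_a+\chi_b$, with both parts of mean zero and

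$$
\chi_a'=\sigma|W|-\rho,\qquad\sigma=\frac{\langle\rho\rangle}{\langle|W|\rangle},\qquad|\chi_b'|\le Cn,\qquad\langle|\chi_b'|\rangle\le C .
$$

In particular $\langle|\chi'|\rangle\le CL$, so we may take $\chi_{\max}=CL$.

Write $t_n=\min\{n\tau,1\}$ and $\varepsilon=\min\{h,V\tau\}$, and let $\Theta_n=\Im(\bar B_n\delta B_n)$. From (12) and the preceding bounds,

$$
\langle|\delta B|^2\rangle\le\frac{Ct_n^2}n,\qquad\langle|\Theta_n|\rangle\le\frac{Ct_n}n,\qquad|\delta\chi_b|\le Ct_n,\qquad\langle|\delta\chi|\rangle\le CL\tau .
$$

Furthermore $|W-B|\le2h$ and $|\delta(W-B)|\le C\varepsilon$. Since $hn\le1\le V$, it follows that $|\Im(\bar W\delta W)-\Theta_n|\le C\varepsilon$. Hence

$$
\Gamma_{W_n}-3\Delta_{W_n}\ge L\langle\Theta_n\,\delta\chi_a\rangle-C\big(t_n^2/n+\varepsilon^2+L\tau\varepsilon\big).\tag{13}
$$

We compare all sums with

$$\Phi(\tau)=\min\{T^2\tau^2,\sqrt{T\tau}\}+T\tau^2 .$$

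Summing geometric series on either side of $n=1/\tau$ gives

$$
\sum_{n>1}\frac{N_nt_n^p}n\le C\min\{(T\tau)^p,\sqrt{T\tau}\},\qquad p=1,2 .\tag{14}
$$

Also $N_1t_1^2\le9\Phi$ and $T\varepsilon^2\le\Phi$. Finally,

$$LT\tau\varepsilon\le L\min\{\tau,T^{3/2}\tau^2\}\le CLT^{-1/2}\Phi\le C\Phi .$$

Thus (13) yields

$$
\sum_nN_n(\Gamma_{W_n}-3\Delta_{W_n})\ge L\Sigma-C\Phi,\qquad\Sigma:=\sum_nN_n\langle\Theta_n\,\delta\chi_a\rangle .\tag{15}
$$

It remains to show that $\Sigma\ge c\Phi$.

### Step 3: The bursts with $n>1$

By (12) and $n\ge T^{1/3}$, we have $|B+\eta|\le h/10$ on $\pi/4\le|\psi|\le\pi$ when $T_0$ is large. There $\rho\ge0.99$. Consequently $\langle\rho\rangle\ge0.49$ and $\sigma\ge cn$.

Direct calculation gives

$$
\Theta_n(\psi)=\tfrac n8\,S_n^6(\psi)\,S_n^6(\psi+\tau)\,\sin(\tau/2)\cos(\psi+\tau/2).
$$

If the last cosine is negative, then $\cos\psi+\cos(\psi+\tau)\le0$. At one of the two points we then have $|S_n|\le\sqrt2/n$. Thus $\Theta_n\ge-Cn^{-5}\tau$ everywhere.

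If $\tau\le1/n$ and $|\psi|\le1/n$, then $\Theta_n\ge cn\tau$, and $|W|\ge c$ on $[\psi,\psi+\tau]$.

Now $\delta\chi_a=\sigma\int_\psi^{\psi+\tau}|W|+O(\tau)$. The first term is nonnegative and has mean at most $\tau$. Since $n^{-5}\tau\le Ct_n/n$, we conclude that

$$
\langle\Theta_n\,\delta\chi_a\rangle\ge cn\tau^2\,\mathbf 1_{\{n\tau\le1\}}-C\tau t_n/n .\tag{16}
$$

### Step 4: The wide burst $n=1$

Let $T\to\infty$. Where $\beta=0$, we have $\rho\to1$. Where $\beta>0$, we have $\rho-\cos((\mu+\frac12)\psi)\to0$ pointwise and boundedly. Since $\mu\ge T$, the function $\chi_a$ converges uniformly to the mean-zero function $\chi_\infty$ with

$$\chi_\infty'=\sigma_\infty\beta-\mathbf 1_{\{\beta=0\}},\qquad\sigma_\infty>0 .$$

The convergence is uniform in $L$ and $\kappa$.

On $(-2,2)$, both $\chi_\infty$ and the phase $\psi/2$ of $B_1$ increase strictly, and the phase varies by less than $\pi$. Hence $\Theta_1\,\delta\chi_\infty\ge0$ pointwise.

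This arc is longer than half the circle, so it overlaps each of its translates. The mean $\langle\Theta_1\delta\chi_\infty\rangle$ is therefore positive for all $\tau\in(0,\pi]$. As $\tau\to0$, its quotient by $\tau^2$ tends to $\sigma_\infty\langle\beta^3\rangle/2>0$. So it is at least $c\tau^2$.

Since $|\Theta_1'|\le C\tau$, moving the shift onto $\Theta_1$ gives

$$|\langle\Theta_1\,\delta(\chi_a-\chi_\infty)\rangle|\le C\tau^2\|\chi_a-\chi_\infty\|_\infty .$$

For large $T_0$, we obtain

$$N_1\langle\Theta_1\,\delta\chi_a\rangle\ge cT\tau^2 .\tag{17}$$

### Step 5: Summation

The positive terms of (16), weighted by $N_n$, together with (17) add up to at least $c\Phi$:

- For $\tau\le1/T$, the index $n=T$ contributes $cT^2\tau^2$.
- For $1/T\le\tau\le T^{-1/3}$, an index $n\in(1/(9\tau),1/\tau]$ contributes $c\sqrt{T\tau}$.
- For $\tau\ge T^{-1/3}$, we have $\sqrt{T\tau}\le T\tau^2$, so (17) suffices.

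By (14), the negative terms add up to at most $C\tau\min\{T\tau,\sqrt{T\tau}\}$. In each of the three ranges, this is at most $CT^{-1/3}\Phi$. Thus $\Sigma\ge c\Phi$ for large $T_0$.

Choosing $L$ large in (15) proves (H2). Finally, $M=9T\le9\cdot729\max\{T_0,L^2\}/\kappa^2$. ∎
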